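# A Short Proof of the GLINKX Error Bounds for Homophilous and Heterophilous Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLINKX method of Papachristou et al. (2022) is supported by two error bounds, one for learning the label distribution of a node's neighbors and one for learning the node's own label distribution in two phases. The second is the main theorem and has rate $O(\sqrt{\log n\log\log n}/n)$. We derive both from one telescoping sum that does not depend on the starting point. As a result, the first phase needs no analysis, no concentration inequality is used, and the main rate improves to $O(1/n)$. The same one-step inequality also recovers the original rates at constant step sizes.

## 1 Introduction

A graph is *monophilous* when a node's label resembles the labels of its neighbors' neighbors, which can happen under either homophily or heterophily. GLINKX (Papachristou et al., 2022) uses this for node classification. Its Stage 2 fits a model to the label distribution around each node, and its Stage 3 uses neighborhood averages of these predictions to learn the labels themselves.

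The original analysis follows the algorithm in order. It bounds the error of Stage 2, converts this into a bound on the propagated labels, shows that a first training phase gives a warm start, and then balances that start against the bias and noise of a second phase. Each run of stochastic gradient descent (SGD) has its own tuned step size. Most of this chain is needed only because SGD with a constant step size remembers its starting point.

**Goal & Contribution:** We give a self-contained proof of both GLINKX theorems that (i) analyzes SGD *once*, (ii) removes the logarithmic factors and the condition on the minimum degree, and (iii) holds for *every node* and *every graph*, as the original statements claim. The optimization tools are standard: a biased descent inequality (Ajalloeian & Stich, 2020) and a decreasing step size (Lacoste-Julien et al., 2012; Karimi et al., 2016). Our contribution is the shorter route through them. The complete proof is in App. A.1–A.3.

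## 2 Preliminaries

### 2.1 Notation

Let $G([n],E)$ be an undirected graph with neighborhoods $\mathcal N(i)$ and minimum degree $K\ge1$. Node $i$ has features $\xi_i$ and a distribution $P_i$ over $c$ classes. The labels $y_i\sim P_i$ are independent. The models $q(j|\xi_i;\theta)$ and $p(j|\xi_i;w)$ are positive and continuously differentiable in $\theta,w\in\mathbb R^D$, and we abbreviate $q_i(\theta)=q(\cdot|\xi_i;\theta)$. With $\theta_1$ the output of Stage 2, put

$$Q_i=\frac1{|\mathcal N(i)|}\sum_{k\in\mathcal N(i)}P_k,\qquad \widehat Q_{i,j}=\frac1{|\mathcal N(i)|}\sum_{k\in\mathcal N(i)}\mathbb I\{y_k=j\},\qquad \widehat P_i=\frac1{|\mathcal N(i)|}\sum_{k\in\mathcal N(i)}q_k(\theta_1).$$

The three objectives, all to be maximized, are

$$\mathcal L(\theta)=\frac1n\sum_{i,j}Q_{i,j}\log q(j|\xi_i;\theta),\quad \mathcal G(w)=\frac1n\sum_{i,j}P_{i,j}\log p(j|\xi_i;w),\quad \widehat{\mathcal G}(w)=\frac1n\sum_{i,j}\widehat P_{i,j}\log p(j|\xi_i;w).$$

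The *error* of $w$ is $\mathbb E[\mathcal G(w_*)-\mathcal G(w)]$, where $w_*$ maximizes $\mathcal G$. The original statement prints the opposite sign, which would make it trivial. Its proof treats $\mathcal G$ as a loss and concerns the quantity used here. Unmarked norms are Euclidean.

### 2.2 Training Schemes

Each scheme iterates $x_{t+1}=x_t+\eta_tg_t$ for $t=1,2,\dots$, using a sampled node $i_t$. All start from a fixed point, except Phase II.

- **Stage 2** takes $n$ steps with $g_t=\sum_j\widehat Q_{i_t,j}\nabla\log q(j|\xi_{i_t};x_t)$ and returns $\theta_1$.
- **The naïve scheme** takes $n$ steps with $g_t=\nabla\log p(y_{i_t}|\xi_{i_t};x_t)$.
- **The two-phase scheme** first takes $n_1$ stochastic or exact gradient steps on $\widehat{\mathcal G}$ and reaches $w'$ (Phase I). From $w'$ it takes $n$ steps (Phase II) with
$$g_t=(1-\lambda)\nabla\log p(y_{i_t}|\xi_{i_t};x_t)+\lambda\nabla\widehat{\mathcal G}(x_t).$$

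The original theorems leave the step sizes, $n_1$ and $\lambda\in[0,1]$ to be chosen in the proof.

### 2.3 Assumptions

The original theorems are stated under "standard assumptions", which appear in their proofs. We use them in the following form.

**(A1) Sampling.** Each step draws a uniform node $i_t$ and the labels it needs, independently of the past. This is the unbiased sampling on which the original descent inequalities rest.

**(A2) Objectives.** Each $F\in\{\mathcal L,\mathcal G\}$ attains its maximum, has an $L$-Lipschitz gradient, and satisfies the Polyak–Łojasiewicz (PL) inequality
$$\|\nabla F\|^2\ge2\gamma(\max F-F).$$
We may take $0<\gamma\le L$. Some parameter $\theta_*$ has $q_i(\theta_*)=Q_i$ for all $i$.

**(A3) Scores.** Let $S_t$ be the maximum over $i,j$ of $\|\nabla\log q(j|\xi_i;x_t)\|$ in Stage 2, and of $\|\nabla\log p(j|\xi_i;x_t)\|$ in the other runs. Then $\mathbb E[S_t^2]\le B^2$ in Stage 2, and $\mathbb E[S_t^2\mid\theta_1]\le B^2$ in the other runs. Also, $\|q_i(\theta)-q_i(\theta')\|_1\le B\|\theta-\theta'\|$ for all $i,\theta,\theta'$.

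The original proof bounds all these gradients by a constant $B$ everywhere. That implies (A3), because $\sum_j\|\nabla q_{i,j}\|=\sum_jq_{i,j}\|\nabla\log q_{i,j}\|\le B$. App. B.1 explains why we prefer the weaker form. Unless stated otherwise, $O(\cdot)$ hides only $L,\gamma,B$.

### 2.4 Monophily

We measure the failure of monophily by

$$\mu=\frac1n\sum_i\Big\|P_i-\frac1{|\mathcal N(i)|}\sum_{k\in\mathcal N(i)}Q_k\Big\|_1\in[0,2].$$

Theorems 1 and 2 make no assumption on $\mu$.

## 3 Method

### 3.1 Components & Motivation

***Forgetting the Start:*** With the step size

$$\eta_t=\frac{2}{\gamma(t+1)},\tag{1}$$

the contraction factor $1-\gamma\eta_t$ equals $(t-1)/(t+1)$. It vanishes at $t=1$, so the output of Phase I drops out of the bound.

***Soft Labels as Bias:*** The objectives are linear in the target distributions. Phase II is therefore SGD on $\mathcal G$ itself, with a bias controlled by $\lambda$ and the distance between $\widehat P$ and $P$.

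***Distance to an Optimum:*** Under the PL inequality, a nearly optimal parameter is close to an exactly optimal one. This controls all nodes at once.

### 3.2 Theoretical Analysis

In this subsection, Stage 2, the naïve scheme and Phase II use the step size (1). Set $C=2LB^2/\gamma^2$ and $C'=4B^2C/\gamma$.

***Guarantee for Stage 2:*** The first result compares counting with parametric estimation (proof in App. A.2).

**Theorem 1.** *Under (A1)–(A3):*

1. *For every node $i$, $\ \max_j\mathbb E|Q_{i,j}-\widehat Q_{i,j}|\le\mathbb E\|Q_i-\widehat Q_i\|_\infty\le1/\sqrt K$.*
2. *$\mathbb E\max_i\|q_i(\theta_1)-Q_i\|_1^2\le C'/n$. In particular, $\max_j\mathbb E|q(j|\xi_i;\theta_1)-Q_{i,j}|\le\sqrt{C'/n}$ for every node $i$.*

These imply the original rates $O(\sqrt{\log(Kc)/K})$ and $O(\sqrt{\log n/n})$.

***Guarantee for Stages 2 and 3:*** The second result is the main theorem (proof in App. A.3).

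**Theorem 2.** *Under (A1)–(A3):*

1. *The naïve scheme has error at most $C/n$.*
2. *For every $n_1$ and every $\lambda\in[0,1]$, the output $w_{n+1}$ of the two-phase scheme satisfies*
$$\mathbb E[\mathcal G(w_*)-\mathcal G(w_{n+1})]\le\frac Cn+\frac{\lambda^2B^2}{\gamma}\Big(\mu^2+\frac{C'}n\Big).$$
*In particular, on every graph, any $\lambda\le n^{-1/2}$ gives error $O(1/n)$, and hence $O(\sqrt{\log n\log\log n}/n)$.*

More generally, the rate is $O(1/n)$ whenever $\lambda\mu=O(n^{-1/2})$. The more monophilous the graph, the more weight the propagated labels may carry.

### 3.3 Constant Step Sizes

The original proof uses constant step sizes. In both phases it also uses the estimate $\mathbb E(\frac1n\sum_i\|P_i-\widehat P_i\|_1)^2=O(\log n/n)$. By inequality (5) below and the Stage 2 bound, this amounts to an unstated hypothesis, $\mu^2=O(\log n/n)$. Our argument covers that setting too (proof in App. A.4).

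**Theorem 3.** *Assume (A1)–(A3), and let the constants also depend on the errors of the fixed starting points. Run Stage 2 and the naïve scheme with step size $\log n/(\gamma n)$.*

1. *Both $\mathbb E\max_i\|q_i(\theta_1)-Q_i\|_1^2$ and the naïve error are $O(\log n/n)$.*
2. *Suppose $\mu^2=O(\log n/n)$. Let Phase I take either $n_1\ge n$ stochastic steps of that same size, or $n_1\ge(L/\gamma)\log(n/\log n)$ exact steps of size $1/L$. Then Phase II with step size $\log\log n/(\gamma n)$ has error*
$$O\Big(\frac{\log\log n+\lambda^2\log n}{n}\Big).$$

The original rate follows for every $\lambda\le(\log\log n/\log n)^{1/4}$. Some hypothesis on the graph is necessary here. App. B.2 gives an instance where every constant Phase II step size $\eta\le1/L$ has error $\Omega(\log n/n)$, whatever $n_1$ and $\lambda$ are.

## 4 Comparisons & Conclusions

***Comparisons:*** The only earlier proof we know is the original one.

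| | Papachristou et al. (2022) | App. A.1–A.3 |
|---|---|---|
| SGD recursions written out | three | one |
| Step sizes | tuned for each run | one schedule |
| Analysis of Phase I | required | none |
| Label noise | Hoeffding's inequality and a union bound | second moments |
| From objective to probabilities | Pinsker's inequality, on average over nodes | Lemma 2, for all nodes |
| Monophily | used implicitly | not assumed |
| Main rate | $\sqrt{\log n\log\log n}/n$ | $1/n$ |

***Conclusion:*** Both GLINKX theorems follow from one recursion. The naïve scheme also attains $O(1/n)$, so the gap between the two original upper bounds reflects their step sizes. It does not by itself show a statistical benefit from propagation. Establishing such a benefit, and treating one fixed set of labels reused across steps, are beyond both analyses.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
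- D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Curves of descent. *SIAM J. Control Optim.*, 53(1):114–138, 2015.
- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636, 2016.
- H. Karimi, J. Nutini, and M. Schmidt. The Polyak-Łojasiewicz paper: A 10-year retrospective. arXiv:2611.17745, 2026.
- S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
- L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč. SGD and Hogwild! Convergence without the bounded gradients assumption. arXiv:1802.03801, 2018.
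- M. Papachristou, R. Goel, F. Portman, M. Miller, and R. Jin. GLINKX: A scalable unified framework for homophilous and heterophilous graphs. arXiv:2211.00550, 2022.
- Y. Xu, Y. Xu, Q. Qian, H. Li, and R. Jin. Towards understanding label smoothing. arXiv:2006.11653, 2020.

# Supplementary Material

## A Proofs

### A.1 Two Lemmas

Let $F$ be as in (A2) and put $\Delta=\max F-F$. Every run has finitely many outcomes, so all expectations are finite.

**Lemma 1.** *Let $x_{t+1}=x_t+\eta_tg_t$ with step size (1) and any, possibly random, start. Put $m_t=\mathbb E[g_t\mid\text{past}]$. If $\mathbb E\|g_t\|^2\le B^2$ and $\mathbb E\|m_t-\nabla F(x_t)\|^2\le b^2$ for all $t$, then*
$$\mathbb E\Delta(x_{n+1})\le\frac Cn+\frac{b^2}{2\gamma}.$$

*Proof.* Smoothness gives
$$\Delta(x_{t+1})\le\Delta(x_t)-\eta_t\langle\nabla F(x_t),g_t\rangle+\tfrac L2\eta_t^2\|g_t\|^2.$$
Take expectations, and use $2\langle\nabla F,m_t\rangle=\|\nabla F\|^2+\|m_t\|^2-\|m_t-\nabla F\|^2$ and the PL inequality. For $d_t=\mathbb E\Delta(x_t)-b^2/(2\gamma)$, this yields

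$$d_{t+1}\le(1-\gamma\eta_t)d_t+\tfrac L2\eta_t^2\,\mathbb E\|g_t\|^2-\tfrac12\eta_t\,\mathbb E\|m_t\|^2.\tag{2}$$

Drop the last term, substitute (1), and multiply by $t(t+1)$:
$$t(t+1)\,d_{t+1}\le(t-1)t\,d_t+C.$$
Summing over $t=1,\dots,n$ gives $n(n+1)d_{n+1}\le nC$. ∎

**Lemma 2.** *For every $x$ there is a maximizer $z$ of $F$ with $\|x-z\|^2\le4\Delta(x)/\gamma$.*

*Proof.* Let $a=\sqrt\gamma/2$. The function $\Phi(z)=\sqrt{\Delta(z)}+a\|z-x\|$ is continuous and tends to infinity with $\|z\|$, so it has a minimizer $z$. If $\Delta(z)>0$, the PL inequality gives $\|\nabla\sqrt\Delta(z)\|\ge\sqrt{\gamma/2}>a$, and a short step against this gradient decreases $\Phi$. Hence $\Delta(z)=0$, and $a\|z-x\|=\Phi(z)\le\Phi(x)=\sqrt{\Delta(x)}$. ∎

### A.2 Proof of Theorem 1 (Estimating $Q$)

**Counting Estimator.** By independence of the labels,
$$\big(\mathbb E\|\widehat Q_i-Q_i\|_\infty\big)^2\le\mathbb E\|\widehat Q_i-Q_i\|^2=\frac1{|\mathcal N(i)|^2}\sum_{k\in\mathcal N(i)}\sum_jP_{k,j}(1-P_{k,j})\le\frac1K.$$

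**Parametric Estimator.** In Stage 2 we have $m_t=\nabla\mathcal L(x_t)$ and $\|g_t\|\le S_t$. Lemma 1 with $F=\mathcal L$ and $b=0$ gives $\mathbb E\Delta(\theta_1)\le C/n$.

Since $q_i(\theta_*)=Q_i$ for all $i$, we have $\Delta(z)=\frac1n\sum_i\mathrm{KL}(Q_i\,\|\,q_i(z))$. Thus *every* maximizer $z$ satisfies $q_i(z)=Q_i$ for all $i$. Taking $z$ from Lemma 2 with $x=\theta_1$,

$$\max_i\|q_i(\theta_1)-Q_i\|_1^2\le B^2\|\theta_1-z\|^2\le\frac{4B^2}\gamma\Delta(\theta_1).\tag{3}$$

Taking expectations finishes the proof. ∎

### A.3 Proof of Theorem 2 (Estimating $P$)

**Naïve Scheme.** Here $m_t=\nabla\mathcal G(x_t)$ and $\|g_t\|\le S_t$. Apply Lemma 1 with $F=\mathcal G$ and $b=0$.

**Two-Phase Scheme.** Let $\beta=\frac1n\sum_i\|\widehat P_i-P_i\|_1$, which is a function of $\theta_1$. In Phase II, $g_t$ is a convex combination of the vectors $\nabla\log p(j|\xi_i;x_t)$, so $\|g_t\|\le S_t$. Its bias is

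$$\|m_t-\nabla\mathcal G(x_t)\|=\Big\|\frac\lambda n\sum_{i,j}(\widehat P_{i,j}-P_{i,j})\nabla\log p(j|\xi_i;x_t)\Big\|\le\lambda\beta S_t.\tag{4}$$

By (A3), Lemma 1 applies with $b^2=\lambda^2B^2\,\mathbb E\beta^2$. Whatever $w'$ is, the error is therefore at most
$$\frac Cn+\frac{\lambda^2B^2\,\mathbb E\beta^2}{2\gamma}.$$
Since $\beta\le2$, this already gives $O(1/n)$ for $\lambda\le n^{-1/2}$. For general $\lambda$, the triangle inequality gives

$$|\beta-\mu|\le\max_k\|q_k(\theta_1)-Q_k\|_1,\tag{5}$$

so $\mathbb E\beta^2\le2\mu^2+2C'/n$ by Theorem 1. ∎

### A.4 Proof of Theorem 3 (Constant Step Sizes)

For a constant step size $\eta\le1/\gamma$, iterating (2) gives

$$\mathbb E\Delta(x_{T+1})\le e^{-\gamma\eta T}\,\mathbb E\Delta(x_1)+\frac{b^2+LB^2\eta}{2\gamma}.\tag{6}$$

If $g_t=m_t$ and $\eta=1/L$, the last two terms of (2) cancel, so the term $LB^2\eta$ can be omitted.

**Part 1.** Apply (6) with $b=0$, $T=n$ and $\eta=\log n/(\gamma n)$. For Stage 2, follow this with (3).

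**Part 2.** Part 1 and (5) give $\mathbb E\beta^2=O(\log n/n)$. Phase I satisfies $\|g_t\|\le S_t$ and (4) with $\lambda=1$. For either version of Phase I, (6) with $F=\mathcal G$ then gives $\mathbb E\Delta(w')=O(\log n/n)$. In Phase II we have $e^{-\gamma\eta n}=1/\log n$. The three contributions to (6) are thus $O(1/n)$, $O(\lambda^2\log n/n)$ and $O(\log\log n/n)$. ∎

## B Assumptions Addendum

Nothing in App. A depends on this appendix.

### B.1 Global Gradient Bounds

Global gradient bounds are known to conflict with strong convexity and with the PL inequality (Nguyen et al., 2018; Karimi et al., 2026). Indeed, suppose $\|\nabla F\|\le B$ on all of $\mathbb R^D$. Then $\Delta\le B^2/(2\gamma)$, so for any $x$ and $\varepsilon>0$ the function $\Delta(z)-\varepsilon\|z-x\|$ has a maximizer $z$. There $\|\nabla\Delta(z)\|\le\varepsilon$, whence $\Delta(x)\le\Delta(z)\le\varepsilon^2/(2\gamma)$. So $F$ is constant.

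Our proofs do not exploit this degeneracy. The next example satisfies (A1)–(A3) with nonconstant objectives and constants independent of $n$.

### B.2 An Instance Without Monophily

**Construction.** Let $4\mid n$, $n\ge12$ and $c=2$. Take the complete bipartite graph with $n/2$ nodes on each side. On each side, half the nodes have $\xi_i=1$ and half have $\xi_i=-1$. Let $\sigma$ be the logistic function and $u(x)=x+x|x|/2$. Both models give class 1 probability $\sigma(\xi_iu(x))$, and both start at $x=0$. Let $P_i$ be the model's distribution at the point $x_*>0$ with $\sigma(u(x_*))=7/8$. Then $Q_i=\widehat P_i=(\frac12,\frac12)$, whatever $\theta_1$ is.

For $s\in[0,1]$, put
$$H_s=-s\log\sigma(u)-(1-s)\log\sigma(-u),\qquad\text{so that}\qquad H_s'=(\sigma(u)-s)u'.$$
Then $\mathcal L=\widehat{\mathcal G}=-H_{1/2}$ and $\mathcal G=-H_{7/8}$. Phase I stays at $0$. Phase II is $x_{t+1}=x_t-\eta_tH'_{Z_t}(x_t)$, where $Z_t=\lambda/2+(1-\lambda)Y_t$ and the $Y_t$ are independent Bernoulli$(7/8)$ variables. Write $\tau=\mathbb EZ_t\in[\frac12,\frac78]$.

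**Checking the Assumptions.** From $(u')^2=1+2|u|$ and $\sigma'(u)\le e^{-|u|}$ we get $\sigma'(u)(u')^2\le2$. Hence every $H_s'$ is Lipschitz with $L=3$, and every $q_i$ is $4$-Lipschitz. For $s\in\{\frac12,\frac78\}$, the ratio $(H_s')^2/(H_s-\min H_s)$ is continuous and positive away from the minimizer, with positive limits there and at $\pm\infty$. This gives the PL inequality.

Each run is unbiased SGD on some $H_s$ with $s\in[\frac12,\frac78]$, and the runs for $p$ do not depend on $\theta_1$. Since $H_s\ge\max(1,|u|)/8$, we have $S_t^2\le u'(x_t)^2\le24H_s(x_t)$. Smoothness then gives
$$\mathbb EH_s(x_{t+1})\le(1+12L\eta_t^2)\,\mathbb EH_s(x_t).$$
Outside Phase I, which does not move, $\sum_t\eta_t^2$ is bounded for all schedules in Theorems 1–3. So (A3) holds for all of them.

**Lower Bound.** Fix any $\lambda\in[0,1]$ and any constant Phase II step size $\eta\le1/L$. By Lemma 2, the error is at least $\frac\gamma4\mathbb E(x_{n+1}-x_*)^2$. There are three cases.

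1. *$\lambda\ge\frac12$.* Then $Z_t\le\frac34$. Let $\bar x\in(0,x_*)$ satisfy $\sigma(u(\bar x))=\frac34$. Each update map is nondecreasing and sends $\bar x$ to a point at most $\bar x$. So $x_t\le\bar x$ for all $t$, and the error is $\Omega(1)$.

2. *$\eta L\le\log n/(8n)$.* Put $r_t=\max(x_*-x_t,0)$. Since $H_\tau'(x_*)\ge0$, we have $H'_\tau(x_t)\ge-Lr_t$ when $x_t<x_*$. Hence $\mathbb Er_{t+1}\ge(1-\eta L)\mathbb Er_t$, and $\mathbb Er_{n+1}\ge e^{-2\eta Ln}x_*\ge n^{-1/4}x_*$. The error is $\Omega(n^{-1/2})$.

3. *$\lambda<\frac12$ and $\eta L>\log n/(8n)$.* The map $x\mapsto x-\eta H_\tau'(x)$ multiplies distances by at least $1-\eta L$. The added noise $\eta(Z_t-\tau)u'(x_t)$ has conditional mean zero and conditional variance at least $\eta^2/40$. Therefore $\operatorname{Var}x_{t+1}\ge(1-\eta L)^2\operatorname{Var}x_t+\eta^2/40$, and
$$\operatorname{Var}x_{n+1}\ge\frac{\eta\,(1-n^{-1/4})}{80L}=\Omega\Big(\frac{\log n}n\Big).$$

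In every case the error is $\Omega(\log n/n)$. ∎

## C Further Related Work

**SGD under the PL Inequality.** Inequality (2) is a form of the biased descent inequality of Ajalloeian & Stich (2020), and (6) corresponds to their Theorem 6. The schedule (1) appears in Lacoste-Julien et al. (2012). Karimi et al. (2016, Theorem 4) obtain $O(1/n)$ for unbiased SGD under the PL inequality by a similar telescoping sum. Lemma 1 combines these ideas.

**Quadratic Growth.** Lemma 2 is the known implication from the PL inequality to quadratic growth (see Karimi et al., 2016). Our proof is the finite-dimensional form of the penalization argument of Ekeland (1974). See Drusvyatskiy et al. (2015, Lemma 2.5) for the general principle and Liu et al. (2023) for this application.

**Training with Soft Labels.** Xu et al. (2020) analyze a closely related scheme under the PL inequality. It trains on smoothed labels first and on true labels afterwards. Like the original GLINKX proof, their analysis treats the first stage as a warm start.
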